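# The exact trade-off between variance and complexity in stochastic gradient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods differ in how they spend their gradient evaluations: on fresh samples, on snapshots, or on differences between nearby iterates. Many allocations have been proposed, and some are optimal on a worst-case optimization problem. This does not tell us which allocation is best along the trajectory that a method actually follows.

We solve this allocation problem. For any $m$ points and any $k$ mean-square accuracy requirements on linear combinations of their gradients, the minimax number of queries lies between $(\Gamma-\sqrt k)_+^2$ and $\Gamma^2+m$. Here a query returns one stochastic gradient or one same-sample difference, and $\Gamma^2$ is the cost of the cheapest electrical network that meets the requirements. The lower bound holds against all adaptive, nonlinear estimators. At high accuracy, the same constant is attained without knowing the trajectory in advance. For finite sums, we also determine the cost of every tolerance schedule, up to a constant factor and $O(m)$ gradients.

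## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^p}F(w):=\mathbb E_{f\sim\mathcal D}[f(w)],\tag{1}$$

which includes the finite sum $F=\frac1n\sum_{i=1}^nf_i$. A first-order method for (1) visits points $w_1,\dots,w_m$ and needs an estimate of $\nabla F$ at each of them. Its complexity is the number of atomic gradients $\nabla f(w)$ spent on these estimates.

SGD treats each point separately. SVRG [2] computes a full gradient at a snapshot $\tilde w$ and transfers it to nearby points through the differences $\nabla f(w)-\nabla f(\tilde w)$. Shah, Asteris, Kyrillidis and Sanghavi [1] observed that the snapshot gradient may itself be estimated from $s$ samples. Their method, CheapSVRG, was motivated by a general question: how should a fixed number of atomic gradients be distributed over a run? They studied the question within one family of estimators, varying $s$ and the share of work given to the inner loop.

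The set of possible estimators is much larger. One can chain differences, nest snapshots, keep tables of old gradients, query points off the trajectory, or process the answers nonlinearly. We identify the best estimator among all of these.

**Contributions.**

- (i) For every trajectory and every family of linear accuracy requirements, we determine the optimal trade-off, including its leading constant (Theorem 4.1). When the requirements are scaled to mean-square error $\varepsilon^2$, the product of variance and query complexity tends to $\Gamma^2$, the value of an explicit semidefinite program.
- (ii) Any first-order method with Lipschitz updates can be run to accuracy $\varepsilon$ with $(\Gamma^2+o(1))/\varepsilon^2$ queries, where $\Gamma$ belongs to its unknown noiseless trajectory. For methods with linear updates, we prove a matching lower bound in every neighborhood of the objective (Theorem 4.2).
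- (iii) For finite sums, the option of computing full gradients amounts to shortening some edges of the network (Theorem 4.3).
- (iv) We evaluate $\Gamma$ in three cases (Section 5). SGD is optimal for controlling accumulated error. CheapSVRG is asymptotically optimal when the iterates scatter orthogonally around a center. Along a diffusive trajectory, the optimal scheme compares iterates $\ell$ steps apart with frequency proportional to $1/\ell$, and epoch schemes lose a polynomial factor.

## 2 Related work

Subsampled snapshots appear in [1, 4, 5, 6]. SAGA [3] replaces the snapshot by a table, SARAH and SPIDER [7, 8] chain consecutive differences, and SNVRG [9] nests several snapshots. Oracle lower bounds such as [8, 10, 11] establish optimal rates on specially constructed objectives. Instance-dependent results such as [4, 12] concern the noise at the minimizer. These results do not determine the cost of a given trajectory.

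Estimating an expectation at many parameter values is called parametric integration. Heinrich and Sindambiwe [13] studied its complexity on cubes using multilevel Monte Carlo. Heinrich [14] showed that, for some norms, adaptive algorithms are polynomially better than nonadaptive ones. Thus optimality within a class of linear schemes does not by itself imply optimality among all algorithms.

The closest work concerns optimal linear designs. Schaden and Ullmann [15] and Croci, Willcox and Wright [16] optimize over linear unbiased multilevel estimators when the covariance is known. Xu [17] optimizes the allocation of independent measurements over a network of values and pairwise differences. Our estimator is a difference network in Xu's sense, and Lemma 4.4 is a design duality in the tradition of Elfving [18]. The main new statement is the converse: on every configuration of points, no algorithm with access to the sampled functions improves on the best network, even in the leading constant.

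We borrow three further tools. We round the design by the volume sampling of Dereziński, Warmuth and Hsu [19]. Lemma 4.6 adapts the convex-envelope approach to smooth extension [20] so that it also preserves a gradient bound. The orthogonalization of adaptive Gaussian measurements in Lemma 4.7 is standard in matrix–vector query bounds; see, e.g., [21].

## 3 The network variance reduction scheme

Fix distinct points $w_1,\dots,w_m$. Let $\sigma$ bound the standard deviation of a stochastic gradient, and let $L\|w-w'\|$ bound that of a same-sample difference. Write $\mathbf 1_t$ for the $t$th standard basis vector of $\mathbb R^m$.

Consider the complete graph on $\{0,1,\dots,m\}$, and call vertex $0$ the *ground*. Each edge $e$ has an incidence vector $b_e$, a length $\rho_e$ and an associated measurement:

| Edge $e$ | $b_e$ | $\rho_e$ | Measurement |
|---|---|---|---|
| $\{t,0\}$ | $\mathbf 1_t$ | $\sigma$ | $\nabla f(w_t)$ |
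| $\{t,u\}$, $t>u\ge1$ | $\mathbf 1_t-\mathbf 1_u$ | $L\Vert w_t-w_u\Vert$ | $\nabla f(w_t)-\nabla f(w_u)$ |

SGD measures only ground edges. An epoch of CheapSVRG measures the snapshot's ground edge $s$ times, and then a star centered at the snapshot. SARAH measures a ground edge and a path.

We specify accuracy by vectors $a_1,\dots,a_k\in\mathbb R^m$, not all zero. The estimator must output $\hat T_1,\dots,\hat T_k$ such that

$$\mathbb E\|\hat T_j-T_j\|^2\le1\quad\text{for all }j,\qquad T_j:=\sum_{t=1}^ma_{jt}\nabla F(w_t).\tag{2}$$

For example, $a_t=\mathbf 1_t/\varepsilon_t$ asks for error $\varepsilon_t$ at the $t$th iterate. Other choices control a momentum average or the accumulated error of the steps.

**The scheme.** Measuring an edge $c_e$ times gives an average with variance at most $\rho_e^2/c_e$. We regard this number as a resistance. The grounded Laplacian of the resulting network is

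$$\Lambda(c):=\sum_e\frac{c_e}{\rho_e^2}\,b_eb_e^\top .$$

Define

$$\Gamma^2:=\min\Big\{\sum_ec_e\;:\;c\ge0,\ \ \Lambda(c)\succeq a_ja_j^\top\text{ for all }j\Big\}.\tag{3}$$

For $a_t=\mathbf 1_t/\varepsilon_t$, the constraint says that the effective resistance between $t$ and the ground is at most $\varepsilon_t^2$.

> **Algorithm 1** (NetSVRG)
>
> **Input:** points $w_1,\dots,w_m$; strictly positive weights $c$ feasible for (3); an integer $N\ge\sum_ec_e+m-1$.
>
> 1. Draw edges $(e_1,\dots,e_N)$ with probability proportional to $\det(H)\prod_lc_{e_l}$, where $H=\sum_lb_{e_l}b_{e_l}^\top/\rho_{e_l}^2$.
> 2. Measure each $e_l$ with a fresh sample, obtaining $Y_l$.
> 3. Find $g_1,\dots,g_m$ minimizing $\sum_l\rho_{e_l}^{-2}\big\|\sum_t(b_{e_l})_t\,g_t-Y_l\big\|^2$.
>
> **Output:** $g_1,\dots,g_m$ and $\hat T_j=\sum_ta_{jt}g_t$.

By the Cauchy–Binet formula, Step 1 amounts to drawing one random spanning tree with edge weights $c_e/\rho_e^2$, together with $N-m$ independent edges with probabilities proportional to $c_e$. Step 3 is a Laplacian system. On the graph of a CheapSVRG epoch, its solution is exactly the estimator of [1].

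## 4 Complexity analysis

**Notation.** We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Matrix norms are operator norms unless marked otherwise. Points of $\mathbb R^d$ are embedded in $\mathbb R^p$, $p\ge d$, by appending zeros.

**Assumptions.** An *instance* is a distribution $\mathcal D$ of differentiable functions on $\mathbb R^p$, with $\nabla F=\mathbb E\nabla f$, that satisfies the following for given $L,\sigma>0$.

**Assumption 1** (Smooth noise). $\operatorname{Var}\big(\nabla f(w)-\nabla f(w')\big)\le L^2\|w-w'\|^2$ for all $w,w'$.

**Assumption 2** (Bounded variance). $\operatorname{Var}\nabla f(w)\le\sigma^2$ for all $w$.

An estimator has access to independent samples $f_1,f_2,\dots$ from $\mathcal D$. A *query* returns either $\nabla f_i(w)$ or $\nabla f_i(w)-\nabla f_i(w')$. The estimator may choose $i$, $w$ and $w'$ freely and adaptively, and may reuse samples. Its memory, randomness and computation are unrestricted.

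For $w_1,\dots,w_m\in\mathbb R^d$, let $N^\star$ be the infimum of those $N$ for which, in every dimension $p\ge d$, some estimator satisfies (2) on all instances with at most $N$ queries in expectation.

### 4.1 Guarantees

**Theorem 4.1** (Exact trade-off). *For all distinct points $w_1,\dots,w_m$ and all requirements $a_1,\dots,a_k$,*

$$(\Gamma-\sqrt k)_+^2\;\le\;N^\star\;\le\;\Gamma^2+m.$$

*Algorithm 1 attains the upper bound. The lower bound holds even if every sampled function has an $L$-Lipschitz gradient of norm at most $\sigma$.*

Several consequences follow.

- (i) Replacing each $a_j$ by $a_j/\varepsilon$ gives $\varepsilon^2N^\star\to\Gamma^2$ as $\varepsilon\to0$.
- (ii) Algorithm 1 is linear and nonadaptive, and it uses each sample at no more than two points. Gradient tables, further reuse of samples, auxiliary points and nonlinear processing therefore cannot improve the leading term.
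- (iii) A difference costs two atomic gradients. If only atomic gradients are available, the complexity lies between $(\Gamma-\sqrt k)_+^2$ and $2\Gamma^2+2m$.
- (iv) A function is $\gamma$-strongly convex and $L'$-smooth exactly when subtracting $\frac{L'+\gamma}4\|w\|^2$ leaves a function with $\frac{L'-\gamma}2$-Lipschitz gradient. Both bounds thus hold for this class of components, under Assumption 2, with $L=(L'-\gamma)/2$.

In optimization, the points depend on the estimates. A *method* consists of a point $w_1$ and Lipschitz update rules $w_t=\Psi_t(g_1,\dots,g_{t-1})$ for $2\le t\le m$. It is *linear* if $w_t=w_1-\sum_{u<t}h_{tu}g_u$ for scalars $h_{tu}$, as in gradient descent, the heavy-ball method and Nesterov's method.

The *exact trajectory* $w_1^*,\dots,w_m^*$ is obtained by using true gradients. An *$\varepsilon$-run* is a random sequence $(w_t,g_t)_{t\le m}$ that obeys the update rules and satisfies

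$$\mathbb E\Big\|\sum_ta_{jt}\big(g_t-\nabla F(w_t)\big)\Big\|^2\le\varepsilon^2\quad\text{for all }j.$$

**Theorem 4.2** (Unknown trajectories). *Fix a method and requirements $a_1,\dots,a_k$. Let $F_0:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient and an exact trajectory of distinct points. Let $\Gamma$ be the value (3) for this trajectory.*

*(a) There is a procedure, given only the method, the $a_j$, $L$, $\sigma$ and $\varepsilon\le1/4$, that produces an $\varepsilon$-run on every instance. On instances with objective $F_0$, it makes at most $\Gamma^2/\varepsilon^2+O(\varepsilon^{-3/2})$ queries in expectation.*

*(b) Suppose that the method is linear and that the $a_j$ span $\mathbb R^m$. Fix $\delta>0$. Suppose a procedure produces an $\varepsilon$-run with at most $N_\varepsilon$ expected queries on all instances, in all dimensions $p\ge d$, with $\sup_w\|\nabla F(w)-\nabla F_0(w)\|\le\delta$. Then $\liminf_{\varepsilon\to0}\varepsilon^2N_\varepsilon\ge\Gamma^2$.*

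In (b), $F_0$ is regarded as a function of the first $d$ coordinates.

Finally, consider finite sums of $n$ components that satisfy Assumptions 1–2 for a uniformly random index. The estimator now chooses components by index, so it can compute a full gradient at cost $n$.

**Theorem 4.3** (Finite sums). *Fix tolerances $\varepsilon_1,\dots,\varepsilon_m>0$. Let $\Gamma_n$ be the value (3) for $a_t=\mathbf 1_t/\varepsilon_t$, with the length of each ground edge $\{t,0\}$ changed to*

$$\sigma_t:=\min\{\sigma,\sqrt n\,\varepsilon_t\}.$$

*Let $N_n^\star$ be the minimax number of atomic gradients, over all dimensions, needed to estimate each $\nabla F(w_t)$ with mean-square error at most $\varepsilon_t^2$. Then*

$$\tfrac18\Gamma_n^2-m\;\le\;N_n^\star\;\le\;12\,\Gamma_n^2+2m.$$

Theorems 4.2 and 4.3 are proved in the Appendix.

### 4.2 Proof of Theorem 4.1

We first pass to the dual of (3). A primal solution gives the estimator, and a dual solution gives the hard instance. The first two lemmas hold for arbitrary positive edge lengths.

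Call $\varphi=(\varphi_1,\dots,\varphi_k)\in(\mathbb R^m)^k$ *feasible* if $\sum_j\langle b_e,\varphi_j\rangle^2\le\rho_e^2$ for every edge $e$.

**Lemma 4.4.** $\Gamma^2=\max\big\{\sum_j\langle a_j,\varphi_j\rangle^2:\varphi\text{ feasible}\big\}$.

*Proof.* Denote the maximum by $V$. It is positive, and the ground constraints make it finite. For feasible $c$ and $\varphi$,

$$\sum_j\langle a_j,\varphi_j\rangle^2\le\sum_j\varphi_j^\top\Lambda(c)\varphi_j\le\sum_ec_e .$$

Hence $V\le\Gamma^2$.

For the converse, let $\mathcal K$ be the convex set of tuples $K=(K_1,\dots,K_k)$ of positive semidefinite matrices with $\sum_ja_j^\top K_ja_j=1$. Put $x_e(K)=\sum_jb_e^\top K_jb_e/\rho_e^2$.

Given $K\in\mathcal K$, set $\varphi_j=K_ja_j/(a_j^\top K_ja_j)^{1/2}$, or zero if the denominator vanishes. Then $\sum_j\langle a_j,\varphi_j\rangle^2=1$, and Cauchy–Schwarz gives $\langle b_e,\varphi_j\rangle^2\le b_e^\top K_jb_e$. By homogeneity, $\max_ex_e(K)\ge1/V$.

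The convex set $x(\mathcal K)$ is therefore disjoint from the open convex set $\{x:x_e<1/V\text{ for all }e\}$. Separating them gives a probability vector $\pi$ with $\sum_e\pi_ex_e(K)\ge1/V$ on $\mathcal K$. Apply this to a tuple whose only nonzero entry is $K_j=vv^\top/\langle a_j,v\rangle^2$. We obtain $\langle a_j,v\rangle^2\le v^\top\Lambda(V\pi)v$ for all $v$ and $j$. So $c=V\pi$ is feasible for (3). ∎

**Upper bound.** The next lemma uses the volume-sampling identity of [19], whose short proof we include.

**Lemma 4.5.** *For every $a\in\mathbb R^m$, the output of Algorithm 1 satisfies*

$$\mathbb E\Big\|\sum_ta_t\big(g_t-\nabla F(w_t)\big)\Big\|^2\le a^\top\Lambda(c)^{-1}a.$$

*Proof.* Condition on the edges. The matrix $H$ is invertible almost surely. The errors $\xi_l=(Y_l-\mathbb EY_l)/\rho_{e_l}$ are independent and centered, with $\mathbb E\|\xi_l\|^2\le1$. The normal equations give

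$$\sum_ta_t\big(g_t-\nabla F(w_t)\big)=\sum_l\frac{a^\top H^{-1}b_{e_l}}{\rho_{e_l}}\,\xi_l .$$

The conditional mean-square error is thus at most $a^\top H^{-1}a$.

Let $\pi=c/\sum_ec_e$, and let $\mathbb E_0$ denote expectation when the edges are drawn independently from $\pi$. By Cauchy–Binet,

$$\mathbb E_0\det H=N(N-1)\cdots(N-m+1)\det\Lambda(\pi).$$

For a unit vector $v$, the number $v^\top\operatorname{adj}(H)v$ is the determinant of the compression of $H$ to $v^\perp$. The same identity in dimension $m-1$ therefore gives

$$\mathbb E_0\operatorname{adj}H=N(N-1)\cdots(N-m+2)\operatorname{adj}\Lambda(\pi).$$

The matrix $\operatorname{adj}H$ is positive semidefinite, and it equals $\det(H)H^{-1}$ when $H$ is invertible. Hence

$$\mathbb EH^{-1}\preceq\frac{\mathbb E_0\operatorname{adj}H}{\mathbb E_0\det H}=\frac{\Lambda(\pi)^{-1}}{N-m+1}\preceq\Lambda(c)^{-1}.\qquad∎$$

Take an optimal $c$ in (3) and increase every entry slightly, keeping $\sum_ec_e\le\lfloor\Gamma^2\rfloor+1$. Run Algorithm 1 with $N=\lfloor\Gamma^2\rfloor+m$. Since $\Lambda(c)\succeq a_ja_j^\top$ implies $a_j^\top\Lambda(c)^{-1}a_j\le1$, the output satisfies (2).

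**The hard instance.** Fix a feasible $\varphi$ and put $\Phi_t=(\varphi_1(t),\dots,\varphi_k(t))\in\mathbb R^k$. Feasibility says that

$$\|\Phi_t\|\le\sigma,\qquad\|\Phi_t-\Phi_u\|\le L\|w_t-w_u\|.$$

We realize these vectors as gradients without increasing either constant.

**Lemma 4.6.** *There is a function $\psi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ whose gradient is $L$-Lipschitz, has norm at most $\sigma$, and satisfies $\nabla\psi(w_t,0)=(0,\Phi_t)$ for all $t$.*

*Proof.* Put $x_t=(w_t,0)$ and $G_t=(0,\Phi_t)$. Define

$$U_t(x)=\max_{\|v\|\le\sigma}\Big\{\langle v,x-x_t\rangle-\frac{\|v-G_t\|^2}{2L}\Big\},\qquad V_t(x)=\min_{\|v\|\le\sigma}\Big\{\langle v,x-x_t\rangle+\frac{\|v-G_t\|^2}{2L}\Big\}.$$

Their gradients are the optimizers, namely the projections of $G_t\pm L(x-x_t)$ onto the ball of radius $\sigma$. Both functions are therefore $\sigma$-Lipschitz with $L$-Lipschitz gradients. At $x_t$, both have value $0$ and gradient $G_t$.

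We claim that $V_u\le U_t$ for all $t,u$. For $u=t$, use $v=G_t$ in both definitions. Otherwise, let $r=\|G_t-G_u\|/2$ and

$$v=\frac{G_t+G_u}2+r\,\frac{x_u-x_t}{\|x_u-x_t\|}.$$

The vectors $G_t$ and $G_u$ are orthogonal to $x_u-x_t$. It follows that

$$\|v\|^2=\tfrac12\big(\|G_t\|^2+\|G_u\|^2\big)\le\sigma^2,\qquad\|v-G_t\|^2=\|v-G_u\|^2=2r^2 .$$

Using this $v$ in both definitions gives $U_t-V_u\ge r\|x_u-x_t\|-2r^2/L\ge0$, as claimed.

Let $U=\min_tU_t$. This function is $\sigma$-Lipschitz, and $U-\frac L2\|\cdot\|^2$ is concave. Call $\chi$ *admissible* if $\chi\le U$ and $\chi+\frac L2\|\cdot\|^2$ is convex. Every $V_t$ is admissible. Let $\psi$ be the pointwise supremum of all admissible functions, which is again admissible.

For any vector $h$, the two functions

$$x\mapsto\psi(x+h)-\sigma\|h\|,\qquad x\mapsto\tfrac12\big(\psi(x+h)+\psi(x-h)\big)-\tfrac L2\|h\|^2$$

are admissible, by the two properties of $U$. Both are therefore at most $\psi$. The first inequality shows that $\psi$ is $\sigma$-Lipschitz. The second shows that $\psi-\frac L2\|\cdot\|^2$ is concave. Since $\psi+\frac L2\|\cdot\|^2$ is also convex, $\psi$ is differentiable with $L$-Lipschitz gradient. Finally, $V_t\le\psi\le U_t$ forces $\nabla\psi(x_t)=G_t$. ∎

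For a matrix $X\in\mathbb R^{D\times k}$, define a function on $\mathbb R^d\times\mathbb R^D$ by $f_X(w,y)=\psi(w,X^\top y)$. Then

$$\nabla f_X(w,y)=\big(\nabla_1\psi(w,X^\top y),\ X\,\nabla_2\psi(w,X^\top y)\big),\qquad\nabla f_X(w_t,0)=(0,X\Phi_t).\tag{4}$$

If $\|X\|\le1$, this gradient is $L$-Lipschitz and has norm at most $\sigma$.

Fix $\lambda,\tau\in(0,1)$. Let $\Theta,Z_1,Z_2,\dots$ be independent $D\times k$ matrices with independent centered Gaussian entries. The entries of $\Theta$ have variance $\alpha^2=\lambda^2\tau/D$, and those of $Z_i$ have variance $\beta^2=\lambda^2(1-\tau)/D$. Put

$$X_i=\Theta+Z_i,\qquad\bar X_i=\begin{cases}X_i&\text{if }\|X_i\|\le1,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal D_\Theta$ be the law of $f_{\bar X_1}$ given $\Theta$. For every $\Theta$, this is an instance of the restricted kind named in Theorem 4.1.

Write $z_j=\sum_ta_{jt}\Phi_t$ and $B=\max_j\|z_j\|$. The $j$th coordinate of $z_j$ is $\gamma_j:=\langle a_j,\varphi_j\rangle$. Omitting the first $d$ coordinates, which vanish, the targets are $T_j=\mathbb E[\bar X_1\mid\Theta]\,z_j$.

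**Lower bound.**

**Lemma 4.7.** *Let $q\in(0,1)$ satisfy $q\ge\mathbb P(\|X_1\|>1)$. Suppose that an estimator satisfies (2) on $\mathcal D_\Theta$, with at most $N$ expected queries, for all $\Theta$ outside a set of probability at most $q$. Then*

$$\lambda^2\sum_j\gamma_j^2\le\Big(1+4B\sqrt{N+3}\;q^{1/6}\Big)^2\left(\frac k\tau+\frac{(N+6q^{1/3})(1+2k/D)}{1-\tau}\right).$$

*Proof.* We first remove the truncation. Since $\|T_j\|\le B$, we may project the outputs onto the ball of radius $B$. Label the samples in order of first use.

Consider a *modified run* that uses $f_{X_i}$ in place of $f_{\bar X_i}$. It stops and outputs zero if it would exceed $N'=\lceil q^{-1/3}\rceil$ queries. Denote its outputs by $\hat T_j'$.

Let $E$ be the event that $\Theta$ is exceptional or that $\|X_i\|>1$ for some $i\le N'$. Then $\mathbb P(E)\le3q^{2/3}$. Outside $E$, the two runs agree up to the cap. The modified run thus makes at most $N+N'\,\mathbb P(E)\le N+6q^{1/3}$ queries in expectation.

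By Markov's inequality, the probability that $E$ occurs or the outputs differ is at most $(N+3)q^{1/3}$. On that event, $\|\hat T_j'-T_j\|\le2B$. Also, by Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\|T_j-\Theta z_j\|^2\le\mathbb E\|(X_1-\bar X_1)z_j\|^2\le\big(q\,\mathbb E\|X_1z_j\|^4\big)^{1/2}\le\sqrt{3q}\,B^2 .$$

The triangle inequality in $L^2$ now yields

$$\mathbb E\|\hat T_j'-\Theta z_j\|^2\le\kappa:=\Big(1+4B\sqrt{N+3}\;q^{1/6}\Big)^2.\tag{5}$$

Next we bound what the modified run learns. By (4), a difference query to sample $i$ can be answered by revealing $X_i^\top y$ and $X_i^\top y'$, and then one product $X_iv$. The vector $v$ is determined by what has already been revealed. A gradient query is simpler. Each query is therefore simulated by at most $D+2k$ adaptive scalar measurements of the form $\langle A,X_i\rangle$.

Orthonormalize each measurement matrix, in the Frobenius inner product, against the earlier ones for the same sample, and discard redundant measurements. Given $\Theta$ and the past, each new answer is then Gaussian with mean $\langle A,\Theta\rangle$ and variance $\beta^2$.

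By Bayes' rule, conditional on all answers and on the estimator's randomness, $\Theta\in\mathbb R^{Dk}$ is Gaussian with precision matrix

$$J=\alpha^{-2}I+\beta^{-2}\sum_l\operatorname{vec}(A_l)\operatorname{vec}(A_l)^\top .$$

Each $A_l$ has unit Frobenius norm, so

$$\mathbb E\operatorname{tr}J\le\frac{Dk}{\alpha^2}+\frac{(N+6q^{1/3})(D+2k)}{\beta^2}.\tag{6}$$

Let $J_{rj}$ be the diagonal entry of $J$ that corresponds to $\Theta_{rj}$, and let $J_j=\sum_{r=1}^DJ_{rj}$. In the linear form $(\Theta z_j)_r$, the coefficient of $\Theta_{rj}$ is $\gamma_j$. By Cauchy–Schwarz, the posterior variance of this form is at least $\gamma_j^2/J_{rj}$. Summing over $r$, and using (5) and the convexity of $1/x$, we get

$$\kappa\ge\mathbb E\sum_r\frac{\gamma_j^2}{J_{rj}}\ge\frac{D^2\gamma_j^2}{\mathbb EJ_j}.$$

Thus $D^2\sum_j\gamma_j^2\le\kappa\,\mathbb E\operatorname{tr}J$. Substituting (6) and the values of $\alpha$ and $\beta$ proves the lemma. ∎

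A $D\times k$ standard Gaussian matrix has norm above $\sqrt D+\sqrt k+x$ with probability at most $e^{-x^2/2}$ [22]. The entries of $X_1$ have variance $\lambda^2/D$ with $\lambda<1$. For large $D$ we may therefore take $q=e^{-c_\lambda D}$, where $c_\lambda>0$.

Apply Lemma 4.7 to an estimator that is valid on all the instances $\mathcal D_\Theta$. Let $D\to\infty$, and then $\lambda\to1$. Optimizing over $\tau$ gives

$$\sum_j\langle a_j,\varphi_j\rangle^2\le\inf_{0<\tau<1}\Big(\frac k\tau+\frac N{1-\tau}\Big)=\big(\sqrt k+\sqrt N\big)^2.\tag{7}$$

By Lemma 4.4, we may choose $\varphi$ so that the left side equals $\Gamma^2$. This proves Theorem 4.1. ∎

## 5 Examples

### 5.1 Accumulated error

Suppose that every partial sum $\sum_{t\le j}\eta_t\nabla F(w_t)$, with step sizes $\eta_t>0$, is needed to accuracy $\varepsilon$. Put $S=\sum_t\eta_t$.

The choice $\varphi_m\equiv\sigma$, with all other $\varphi_j=0$, shows that $\Gamma\ge\sigma S/\varepsilon$. Conversely, the ground weights $c_{\{t,0\}}=\sigma^2\eta_tS/\varepsilon^2$ are feasible by Cauchy–Schwarz. Hence

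$$\Gamma=\sigma S/\varepsilon$$

on every trajectory. For this requirement, mini-batch SGD is asymptotically optimal as $\varepsilon\to0$, including the constant.

### 5.2 Iterates scattered around a snapshot

Let the vectors $w_t-\tilde w$ be orthogonal, each of length $r$, with $R:=Lr\le\sigma$. Require accuracy $\varepsilon$ at every point.

CheapSVRG with snapshot size $s$ and inner batch size $b$ has variance at most $\sigma^2/s+R^2/b$. Up to rounding, the choice

$$s=\frac{\sigma(\sigma+R\sqrt m)}{\varepsilon^2},\qquad mb=\frac{R\sqrt m\,(\sigma+R\sqrt m)}{\varepsilon^2}$$

meets the requirement with $(\sigma+R\sqrt m)^2/\varepsilon^2$ queries.

For a lower bound, let $v=(1,\dots,1)/\sqrt m$ and take $\Phi_t=\sqrt{\sigma^2-R^2}\,v+R(I-vv^\top)\mathbf 1_t$. This choice is feasible, and it gives

$$\varepsilon\Gamma\ge\sqrt{\sigma^2-R^2}+R\sqrt m-\frac R{\sqrt m}\ge\Big(1-\frac2{\sqrt m}\Big)(\sigma+R\sqrt m).$$

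For long epochs and high accuracy, CheapSVRG is thus asymptotically optimal among all estimators on this configuration. The optimal share of queries for the inner loop, a parameter explored experimentally in [1], is $R\sqrt m/(\sigma+R\sqrt m)$.

### 5.3 Diffusive trajectories

Let $\|w_t-w_u\|^2=h^2|t-u|$, as for a walk with orthogonal steps. Require accuracy $\varepsilon$ at every point, and suppose that $M:=\sigma^2/(Lh)^2\ge2$ is an integer.

**Proposition 5.1.**

$$\frac{m\ln^2M}{\pi^2}\;\le\;\frac{\varepsilon^2\Gamma^2}{L^2h^2}\;\le\;\frac{m(\ln M+11)^2}{\pi^2}+O(M\ln^2M).$$

*Proof.* By scaling, assume $Lh=\varepsilon=1$.

For the lower bound, put $\omega=1-1/M$ and

$$S(\theta)=\frac M2\cdot\frac{1-\omega^2}{|1-\omega e^{i\theta}|^2}\ \ge\ \frac{1-1/(2M)}{M^{-2}+\theta^2}.$$

The Fourier coefficients of $S$ are $\frac M2\omega^{|\ell|}$. Let $\nu_\ell$ be those of $\sqrt S$, and set $\varphi_j(t)=\nu_{j-t}$. By Parseval's identity, $\|\Phi_t\|^2\le M/2$ and

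$$\|\Phi_t-\Phi_u\|^2\le M(1-\omega^{|t-u|})\le|t-u|.$$

So $\varphi$ is feasible and $\Gamma^2\ge m\nu_0^2$. Integrating the bound on $\sqrt S$ gives $\nu_0\ge(1-\frac1{2M})\ln(2\pi M)/\pi\ge(\ln M)/\pi$.

For the upper bound, give weight $3$ to every ground edge and weight $1/(\pi\ell)$ to every pair of integers at lag $\ell\le M$. Reattach each edge that leaves $[m]$ to the ground, preserving its conductance $c_e/\rho_e^2$. The total weight on $\{0,\dots,m\}$ is at most $m(\ln M+11)/\pi+O(M\ln M)$.

Extend $v\in\mathbb R^m$ by zero to $\mathbb Z$. Then $v^\top\Lambda(c)v=\frac1{2\pi}\int_{-\pi}^\pi Q(\theta)|\hat v(\theta)|^2d\theta$, where

$$Q(\theta)=\frac3M+\sum_{\ell=1}^M\frac{2(1-\cos\ell\theta)}{\pi\ell^2}\ \ge\ \frac1M+|\theta|-\frac{\theta^2}{2\pi}.$$

Here the infinite series sums to $|\theta|-\theta^2/(2\pi)$, and its tail is at most $2/M$. By Cauchy–Schwarz, $v_t^2\le R_0\,v^\top\Lambda(c)v$, with

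$$R_0=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{Q(\theta)}\le\frac{\ln M+3}\pi .$$

The weights $R_0c$ are therefore feasible for (3). ∎

For $m\gg M\gg1$, the optimal cost per step is thus asymptotic to $\ln^2M/\pi^2$, in units of $L^2h^2/\varepsilon^2$. The factor $1/\pi$ also appears in the norm of triangular truncation [23].

In the same units, a network with one snapshot per epoch of $K$ iterates pays at least $M$ for the snapshot. It then pays at least $K(K-1)/2$ for a star, as in CheapSVRG, or $(K-1)^2$ for a path, as in SARAH. For every $K$, both cost $\Omega(\sqrt M)$ per step.

## 6 Conclusions

We determined the cost of accurate stochastic gradients along an arbitrary trajectory. It is the cost of an electrical network, and least squares on that network is optimal among all estimators to leading order. The trade-off studied in [1] is the case in which the network is a star.

Our results determine the cost of running a method to a prescribed accuracy. They do not identify the best method for a given objective. The lower bounds allow the dimension to grow, and Theorem 4.2 keeps the number of steps fixed as $\varepsilon\to0$. Exact constants remain open in fixed dimension, for finite sums where full gradients are useful, and when a difference is charged as two gradients.

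## A Proof of Theorem 4.2

Implicit constants may depend on the method, $F_0$, the $a_j$, $L$ and $\sigma$, but not on $\varepsilon$. The update rules and $\nabla F_0$ are Lipschitz. By induction on $t$, every sequence that obeys the rules satisfies

$$\max_t\mathbb E\|w_t-w_t^*\|^2=O\Big(\max_t\mathbb E\|g_t-\nabla F_0(w_t)\|^2\Big).\tag{8}$$

For linear methods, this holds in every dimension $p\ge d$ with the same constant.

**Part (a).** Put $\theta=\sqrt\varepsilon$ and $\bar a=\max_j\|a_j\|^2$. The procedure has three stages, each with fresh samples.

1. Run the method with mini-batches of size $\lceil1/\varepsilon\rceil$. Call the iterates $\tilde w_t$.
2. Form the network on these points, adding $\sqrt\varepsilon$ to every non-ground length so that all lengths are positive. Solve (3) for the requirements $a_j/(\varepsilon\sqrt{1-\theta})$, and add $1/\varepsilon$ to every weight. Run Algorithm 1 with the smallest allowed $N$, obtaining estimates $\mu_t$ of $\nabla F(\tilde w_t)$.
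3. Restart the method from $w_1$, using

$$g_t=\mu_t+\frac1{n_t}\sum_{i=1}^{n_t}\big(\nabla f_{t,i}(w_t)-\nabla f_{t,i}(\tilde w_t)\big),\qquad n_t=1+\Big\lfloor\frac{\bar aL^2\|w_t-\tilde w_t\|^2}{\theta\varepsilon^2}\Big\rfloor .$$

Stage 3 is the CheapSVRG update, with snapshot gradients supplied by the network.

*Accuracy.* We have $g_t-\nabla F(w_t)=\big(\mu_t-\nabla F(\tilde w_t)\big)+\xi_t$. Conditional on the first two stages, the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\theta\varepsilon^2/\bar a$. By orthogonality and Lemma 4.5, each requirement has mean-square error at most $(1-\theta)\varepsilon^2+\theta\varepsilon^2$. The output is therefore an $\varepsilon$-run on every instance.

*Cost.* Suppose that $F=F_0$. Stage 1 costs $O(1/\varepsilon)$, and (8) gives $\mathbb E\|\tilde w_t-w_t^*\|^2=O(\varepsilon)$.

The points $w_t^*$ are distinct. Each length in Stage 2 is thus at most $1+x$ times the corresponding length on the exact trajectory, where $x=O(\sqrt\varepsilon+\max_t\|\tilde w_t-w_t^*\|)$. By Lemma 4.4, the value (3) grows by a factor of at most $(1+x)^2$. The expected cost of Stage 2 is therefore at most

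$$\frac{\Gamma^2\,\mathbb E(1+x)^2}{(1-\theta)\varepsilon^2}+O(1/\varepsilon)=\frac{\Gamma^2}{\varepsilon^2}+O(\varepsilon^{-3/2}).$$

The added ground weights ensure that $\Lambda(c)\succeq I/(\sigma^2\varepsilon)$. Lemma 4.5 then gives $\mathbb E\|\mu_t-\nabla F(\tilde w_t)\|^2\le\sigma^2\varepsilon$. Applying (8) to Stage 3 yields $\mathbb E\|w_t-\tilde w_t\|^2=O(\varepsilon)$. Hence $\mathbb En_t=O(\varepsilon^{-3/2})$, which proves (a).

**Part (b).** It suffices to consider a sequence $\varepsilon\to0$ along which $N_\varepsilon=O(\varepsilon^{-2})$. Use the construction of Section 4.2 on the points $w_t^*$, with an optimal $\varphi$, a fixed $\lambda<1$, and

$$\tau=\varepsilon,\qquad D=\lceil\varepsilon^{-1/2}\rceil .$$

Let $\bar F$ be the objective of $\mathcal D_\Theta$ at $\Theta=0$. Add the known function $F_0-\bar F$ to every sample from $\mathcal D_\Theta$. This changes neither the variances nor the information in a query. Call the resulting objective $F$.

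Except with probability $e^{-\Omega(D)}$, we have $\|\Theta\|_{\rm F}^2\le2Dk\alpha^2$. Fix such a $\Theta$. By Pinsker's inequality, the laws of $\Theta+Z_1$ and $Z_1$ are within total variation distance $\|\Theta\|_{\rm F}/(2\beta)$. Since $\|\nabla f_{\bar X}\|\le\sigma$,

$$\sup_w\|\nabla F(w)-\nabla F_0(w)\|\le\sigma\|\Theta\|_{\rm F}/\beta=O(\varepsilon^{1/4}).$$

For small $\varepsilon$, the procedure therefore produces an $\varepsilon$-run on this instance. The $a_j$ span $\mathbb R^m$, so $\mathbb E\|g_t-\nabla F(w_t)\|^2=O(\varepsilon^2)$ for every $t$. By (8), $\mathbb E\|w_t-w_t^*\|^2=O(\varepsilon^{1/2})$.

Add to $g_t$ the average of $1+\lfloor L^2\|w_t-w_t^*\|^2\varepsilon^{-9/4}\rfloor$ fresh differences $\nabla f(w_t^*)-\nabla f(w_t)$. This costs $O(\varepsilon^{-7/4})$ expected queries and introduces an error of variance at most $\varepsilon^{9/4}$ at each point.

After subtracting the known gradients of $F_0-\bar F$, we have an estimator of the targets of $\mathcal D_\Theta$ at the fixed points $w_t^*$. Its root-mean-square error is at most $\varepsilon'=(1+o(1))\varepsilon$, and its expected cost is at most $N_\varepsilon+o(\varepsilon^{-2})$. Both bounds are uniform over the non-exceptional $\Theta$.

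Apply Lemma 4.7 to the requirements $a_j/\varepsilon'$. Here $B=O(1/\varepsilon)$, $q=e^{-\Omega(\varepsilon^{-1/2})}$ and $k/\tau=o(\varepsilon^{-2})$. Multiplying by $\varepsilon^2$ gives $\lambda^2\Gamma^2\le\liminf\varepsilon^2N_\varepsilon$. Letting $\lambda\to1$ proves (b). ∎

## B Proof of Theorem 4.3

**Lower bound.** Let $\varphi$ attain $\Gamma_n^2$ in Lemma 4.4. Since $\sigma_t\le\sigma$, it is also feasible for the original lengths, so the construction of Section 4.2 applies. Moreover, $\|z_t\|=\|\Phi_t\|/\varepsilon_t\le\sqrt n$.

Draw $n$ samples from $\mathcal D_\Theta$. Each has an $L$-Lipschitz gradient bounded by $\sigma$, so they always form a valid finite sum. Its $t$th target, $\frac1n\sum_i\bar X_iz_t$, is within root-mean-square distance $\|z_t\|/\sqrt n\le1$ of the population target.

A finite-sum estimator with $N$ expected queries therefore satisfies (2) on every $\mathcal D_\Theta$ for the requirements $a_t/2$. Inequality (7) gives

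$$\Gamma_n^2/4\le(\sqrt m+\sqrt N)^2\le2m+2N .$$

**Upper bound.** Put $r_t=\sqrt n\,\varepsilon_t$ and $\rho_{tu}=L\|w_t-w_u\|$. Process the indices with $r_t\le\sigma$ in increasing order of $r_t$. Declare $t$ a *center* if no earlier center lies within $\rho$-distance $2r_t$ of it. Every processed index $t$ then has a center, chosen no later than $t$, within distance $2r_t$. Distinct centers satisfy $\rho_{tt'}>2\max\{r_t,r_{t'}\}$.

We first bound the number $C$ of centers. For a center $t$, let $\varphi_t(u)=(r_t/2-\rho_{tu})_+$. Let $\varphi_t=0$ for all other indices. These functions have disjoint supports, and we check that they are feasible for $\Gamma_n$.

- If at most one of the functions is nonzero on $\{u,u'\}$, the constraint for this edge follows from the triangle inequality.
- Suppose that $u$ and $u'$ lie in the supports of distinct centers $t$ and $t'$. Then $\rho_{uu'}\ge\max\{r_t,r_{t'}\}$, while the left side of the constraint is at most $(r_t^2+r_{t'}^2)/4$.
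- Suppose that $u$ lies in the support of $\varphi_t$. If $r_u<r_t/2$, then a center chosen before $t$ lies within $2r_u+r_t/2<2r_t$ of $t$, a contradiction. Hence $\sigma_u\ge r_t/2\ge\varphi_t(u)$, which is the ground constraint.

Each center contributes $r_t^2/(4\varepsilon_t^2)=n/4$ to the dual objective. Thus $nC\le4\Gamma_n^2$.

Compute the full gradient at every center. For an index $u$ with $r_u\le\sigma$, choose a center $t$ within distance $2r_u$, and measure the ground edge of $u$ by

$$\nabla f_i(w_u)-\nabla f_i(w_t)+\nabla F(w_t),$$

with $i$ uniform in $[n]$. This is unbiased and has variance at most $4\sigma_u^2$. Measure all other edges as before.

Every measurement now costs at most two atomic gradients, and its variance is at most four times its squared length. The bound of Lemma 4.5 therefore holds with an extra factor of $4$. We compensate by running Algorithm 1 for the requirements $2a_t$, which takes at most $4\Gamma_n^2+m$ measurements. The total number of atomic gradients is at most

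$$nC+2(4\Gamma_n^2+m)\le12\,\Gamma_n^2+2m.\qquad∎$$
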